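# On the Divergence of $L\hat u$ in Hermite-Birkhoff Interpolation by Tchebycheffian Splines

Claude

*Autonomous unpublished manuscript*

The spline $\hat u$ which minimizes $\int(L\hat u)^2$ subject to Hermite-Birkhoff data taken from $u$ satisfies $\|L\hat u\|_2\le\|Lu\|_2$, whatever the form of the data. We determine some limits of this mean square theory. Let $L$ be any Tchebycheffian operator of order $m\ge3$, and let $u$ be any function with $0\ne Lu\in\mathscr L_2$. We construct increasing sets of data for which $L\hat u_n$ converges to $Lu$ in mean square, but is unbounded almost everywhere and unbounded in every $\mathscr L_p$ with $p>2$. Apart from $m-3$ fixed conditions, the data are generalized derivatives of orders $m-3$ and $m-1$. Among sequences of such data, divergence is typical in the sense of Baire category. The restriction on $m$ cannot be dropped: for $L=D^2$, with values given on a dense set, $\hat u_n''$ converges uniformly whenever $u''$ vanishes at the end points and is Hölder continuous with exponent $1/3$. This exponent is sharp.

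## 1. Introduction

Let $a_1,\dots,a_m$ be positive functions on $[0,1]$ with $a_i\in C^i$. Define

$$M_0=I,\qquad M_i=D\frac1{a_{m+1-i}}M_{i-1}\quad(1\le i\le m),\qquad L=M_m,\tag{1.1}$$

and let $\mathscr H$ consist of the functions $u$ for which $D^{m-1}u$ is absolutely continuous and $Lu\in\mathscr L_2$. By a *datum* we mean a functional

$$u\mapsto (M_ju)(t),\qquad 0\le j<m,\quad 0<t<1.\tag{1.2}$$

For $L=D^m$ this is $u^{(j)}(t)$. A finite set of data is *poised* if no nonzero solution of $Lu=0$ makes all of them vanish. In that case there is a unique $\hat u\in\mathscr H$ which has the same data as $u$ and minimizes $\int(L\hat u)^2$.

These splines were studied by Schoenberg [10] and by Jerome and Schumaker [2]. Kimeldorf and Wahba [4] obtained an explicit formula for them, using one reproducing kernel for all forms of data. In this framework it does not matter whether some derivatives are skipped at a node. The function $L\hat u$ is always an orthogonal projection of $Lu$, and so $L\hat u_n\to Lu$ in mean square along any increasing sequence of data which determines $u$. Error bounds based on this orthogonality go back to Schultz and Varga [11].

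When no derivatives are skipped, the projections are onto ordinary spline spaces, and much more is known. Shadrin [12] proved de Boor's conjecture that the projections onto polynomial splines are bounded in $\mathscr L_\infty$, and hence in every $\mathscr L_p$, independently of the knots. Keryan and Passenbrunner [3] extended this to Tchebycheffian splines. Passenbrunner and Shadrin [9] proved that the polynomial spline projections of any integrable function converge almost everywhere as the mesh tends to zero. The linear case is due to Ciesielski and Kamont [1], and nested knots which are not dense were treated by Müller and Passenbrunner [6]. Divergence is known for tensor product splines, with unbounded functions and partitions which are not nested [8]. We know of no earlier example of almost everywhere divergence for the interpolation problem above.

We show that for $m\ge3$ neither almost everywhere convergence nor boundedness in $\mathscr L_p$, $p>2$, extends to Hermite-Birkhoff data. Moreover, no assumption of smoothness restores them. With suitable data, both fail for **every** $u\in\mathscr H$ with $Lu\ne0$. For instance, the natural quintic splines which interpolate values and second derivatives of $t^3$ can have third derivatives which are unbounded at almost every point.

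Section 2 reduces the problem to least squares fitting by linear splines. Sections 3 and 4 contain the two parts of the construction, and Section 5 combines them to prove the divergence theorem. Section 6 treats cubic splines, for which a small amount of smoothness does give convergence.

## 2. The Associated Least Squares Problem

Through Section 5 we assume $m\ge3$, fix $u\in\mathscr H$, and put $f=Lu\ne0$. We call the datum $M_{m-3}u(t)$ a *knot* at $t$, and the datum $M_{m-1}u(t)$ a *break* at $t$. A *node* is a point carrying a knot, a break, or both. If $m>3$, the data $M_ju(\frac12)$, $0\le j\le m-4$, are always adjoined, but do not make $\frac12$ a node.

We change to the variable $x=c\int_0^ta_2$, with $c$ chosen so that $0\le x\le1$. Put

$$v=cM_{m-3}u/a_3,\qquad v_1=M_{m-1}u/a_1,\qquad a=a_1/(ca_2),\qquad d\nu=dt.$$

With primes denoting differentiation in $x$, we have

$$v''=av_1,\qquad dv_1=(Lu)\,d\nu.\tag{2.1}$$

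Both $a$ and $d\nu/dx$ are continuous and positive. Norms and inner products are those of $\mathscr L_2(\nu)$ unless otherwise marked.

If $Lu=0$, then $v''$ is a constant multiple of $a$, so three zeros force $v\equiv0$. Hence every set of data containing three knots is poised. We form splines only for such sets.

**LEMMA 2.1.** *Let $V$ be the space of piecewise $C^1$ functions $\varphi$ which vanish outside the convex hull of the nodes, jump only at breaks, and satisfy $\varphi'=ag$ off the breaks, where $g$ is continuous and piecewise linear with corners only at knots. Then $L\hat u=Pf$, where $P$ is the orthogonal projection onto $V$. The operator $P$ depends continuously on the nodes as long as the data remain distinct.*

*Proof.* The function $L\hat u$ is the projection of $f$ onto the orthogonal complement $V^*$ of $\{Lw: w\text{ has zero data}\}$. For $\varphi\in V$, integration by parts in (2.1) gives

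$$\int\varphi\,Lu\,d\nu=-\sum_{\text{breaks}}[\varphi]\,v_1-\sum_{\text{knots}}[g']\,v,$$

where brackets denote jumps. This holds for all elements of $\mathscr H$, so $V\subset V^*$.

Suppose there are $n$ knots and breaks in all. The elements of $V^*$ correspond to the combinations of the $n+m-3$ data which annihilate the null space of $L$. Hence $\dim V^*\le n-3$. On the other hand, we obtain $V$ by starting with zero on the left, prescribing the $n$ jumps, and imposing three linear conditions to make $\varphi$ vanish on the right. Thus $V=V^*$, and the three conditions are independent.

These conditions, and the $n$ linearly independent functions produced by single jumps, vary continuously with the nodes. This gives the last assertion. ∎

Suppose now that the first and last nodes, $b_-$ and $b_+$, are knots. Let $\mathscr G$ be the space of continuous piecewise linear functions which have corners only at knots and vanish outside $[b_-,b_+]$. Choose finitely many nonoverlapping subintervals of $[b_-,b_+]$ with no nodes in their interiors. We call them *cells*, and denote the rest of $[b_-,b_+]$ by $F$.

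For $g\in\mathscr G$, let $Tg$ be zero off the cells, and on each cell let it be the primitive of $ag$ with $\nu$-mean zero. Let $Ef$ equal the $\nu$-mean of $f$ on each cell, equal $f$ on $F$, and vanish elsewhere.

**LEMMA 2.2.** *Put breaks at $b_\pm$ and at the ends of the cells, and then add breaks along a dense sequence in $F$. The projections $Pf$ converge in norm to $Ef+Tg^*$, where $g^*$ is any minimizer over $\mathscr G$ of*

$$\Phi(g)=\|Tg\|^2-2\langle f,Tg\rangle.\tag{2.2}$$

*If a cell begins at $b_-$ and there is no break at $b_-$, the same holds provided that, on this cell, $Ef=0$ and $Tg$ is the primitive of $ag$ which vanishes at $b_-$.*

*Proof.* The spaces $V$ increase. The closure of their union is the orthogonal sum of the range of $E$ and the finite-dimensional space $T\mathscr G$. ∎

Let $b$ be an interior knot. Consider the part of $\Phi$ contributed by the cells to the left of $b$, and minimize it subject to $g(b)=z$. The result has the form

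$$Rz^2-2Bz+\text{const}.$$

We call $(R,B)$ the *characteristic* at $b$. Restricting $T$ to these cells, we have $R=\|Tg_1\|^2$ and $B=\langle f,Tg_1\rangle$, where $g_1$ minimizes $\|Tg\|$ subject to $g(b)=1$. In particular,

$$B^2\le R\|f\|^2.\tag{2.3}$$

Let $b'>b$ be another knot, and write $y=g(b)$, $z=g(b')$. After minimization over any intermediate values of $g$, the cells between $b$ and $b'$ contribute

$$q_0y^2+2qyz+q_1z^2-2l_0y-2l_1z+\text{const},\qquad q_0\ge0.\tag{2.4}$$

If $R>0$, the characteristic at $b'$ and the minimizing $y$ are therefore

$$R'=q_1-\frac{q^2}{R+q_0},\qquad B'=l_1-\frac{q(B+l_0)}{R+q_0},\qquad y=\frac{B+l_0-qz}{R+q_0}.\tag{2.5}$$

## 3. Characteristics of Small Weight

The quotient $B^2/R$ is the decrease in the squared error obtained by releasing the condition $g(b)=0$. In this section we make $R$ arbitrarily small while keeping this quotient away from zero. This is the step which allows $f$ to be arbitrary.

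Let $\mathscr P$ be the three-dimensional space of functions $\varphi$ for which $\varphi'/a$ is affine. By Rolle's theorem, a nonzero element of $\mathscr P$ has at most two zeros.

If there is a point of $(0,1)$ in no neighborhood of which $f$ agrees almost everywhere with an element of $\mathscr P$, let $\xi$ be such a point. Otherwise $f$ is a single nonzero element of $\mathscr P$, and we put $\xi=0$.

Suppose a finite set of data is given, and that $U=(\xi-\eta,\xi+\eta)\cap(0,1)$ contains none of its nodes, where $\xi+\eta<1$. Put a knot at $t_0=\xi+\eta/2$. Further knots will always be placed to the right of those considered here.

**LEMMA 3.1.** *For every $\theta_0>0$ there exist $\theta\in(0,\theta_0]$ and finitely many arrangements, each consisting of new knots and a single cell to the left of $t_0$, whose characteristics at $t_0$ have the following properties:*

(i) *each satisfies $\theta^2/2\le R\le\theta^2$;*

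(ii) *no affine function of $R$ equals $B$ for all of them.*

*Proof.* We put a knot at a point $\alpha\in U$, $\alpha<t_0$, and use the cells $[\alpha,y]$ with $\alpha<y<\beta<t_0$.

If $\xi>0$, we take $\alpha<\xi<\beta$ and add one more knot to the left of all the nodes. Then $g$ may be any affine function on $[\alpha,t_0]$. If $\xi=0$, we choose $\alpha$ with $f(\alpha)\ne0$, so that $b_-=\alpha$, and use the second form of Lemma 2.2.

In both cases $R(y)$ is continuous and positive, and tends to zero as $y\downarrow\alpha$. By taking $\beta-\alpha$ small we ensure that $R(y)\le\theta_0^2$.

Suppose the lemma is false. The range of $R$ is an interval with left end zero, and $B$ is an affine function of $R$ on each subinterval $[r/2,r]$ of this range. Since these subintervals overlap, one affine function serves for all of them. By (2.3) it vanishes at zero. Hence $B(y)/R(y)$ is constant.

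If $\xi=0$, then

$$R=\int_\alpha^y\psi^2d\nu,\qquad B=\int_\alpha^yf\psi\,d\nu,\qquad \psi(x)=\int_\alpha^xa(s)\frac{s-\alpha}{t_0-\alpha}\,ds.$$

Since $f(\alpha)\ne0$, the quotient $B/R$ is unbounded as $y\downarrow\alpha$. This is a contradiction.

If $\xi>0$, let $\varphi_y\in\mathscr P$ be the least squares approximation to $f$ on $[\alpha,y]$. Then $B/R=(\varphi_y'/a)(t_0)$. The map $y\mapsto\varphi_y$ is locally absolutely continuous. Differentiating the normal equations, as in recursive least squares, we obtain for almost every $y$

$$\int_\alpha^y\frac{\partial\varphi_y}{\partial y}\,\psi\,d\nu=\big(f(y)-\varphi_y(y)\big)\psi(y)\frac{d\nu}{dx}(y)\qquad\text{for all }\psi\in\mathscr P.\tag{3.1}$$

Take for $\psi$ the representer of the functional $\varphi\mapsto(\varphi'/a)(t_0)$, for the inner product on $[\alpha,y]$. The left side of (3.1) is then the derivative of $B/R$, which is zero.

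This $\psi$ is nonzero. It is orthogonal to the constants and to the strictly monotone primitive of $a(x)(t_0-x)$, so it changes sign twice in $(\alpha,y)$. Therefore $\psi(y)\ne0$, and $f(y)=\varphi_y(y)$ for almost every $y$.

Equation (3.1) now shows that $\varphi_y$ does not depend on $y$. Thus $f$ agrees almost everywhere on $(\alpha,\beta)$ with an element of $\mathscr P$, contrary to the choice of $\xi$. ∎

**LEMMA 3.2.** *There exist $\kappa>0$ and points $t_0<t_1<\cdots$ tending to a point $b_0\in U$ with the following property. For each $j\ge1$ there is an arrangement of new knots and cells, ending with a knot at $t_j$, whose characteristic at $t_j$ satisfies*

$$R_j>0,\qquad B_j^2/R_j\ge\kappa,\qquad R_j\to0\quad(j\to\infty).\tag{3.2}$$

*Proof.* Apply Lemma 3.1 with $\theta_0$ small, and put

$$\theta_i=2^{-i}\theta,\qquad t_{i+1}=t_i+\theta_i^{1/8}.$$

To any of its arrangements add the knots $t_1,\dots,t_j$. In each $[t_i,t_{i+1}]$, $i<j$, place one cell of length $\theta_i^{1/2}$ centered at $p_i=(2t_i+t_{i+1})/3$. For small $\theta_0$ these cells fit in their intervals, and $b_0=\lim t_i$ lies in $U$.

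If $g(t_i)=y$ and $g(t_{i+1})=1$, then on this cell

$$Tg=\frac{2y+1}3\,T1+(1-y)\theta_i^{-1/8}\,T(x-p_i).$$

The norm of $T1$ on the cell is of exact order $\theta_i^{3/4}$. The norm of the second term is $O(|1-y|\theta_i^{9/8})$. The implied constants depend only on $L$.

Suppose $\theta_i^2/4\le R_i\le2\theta_i^2$. The number $R_{i+1}$ is the minimum over $y$ of $R_iy^2+\|Tg\|^2$, the norm being taken over this cell. The choice $y=-\frac12$ gives

$$R_{i+1}\le R_i/4+O(\theta_i^{9/4}).$$

At the minimizing value $y_i$ we therefore have $y_i=O(1)$ and $\|Tg\|=O(\theta_i)$. It follows that $2y_i+1=O(\theta_i^{1/4})$. Since also $R_{i+1}\ge R_iy_i^2$, we obtain

$$y_i=-\tfrac12\big(1+O(\theta_i^{1/4})\big),\qquad R_{i+1}=\tfrac14R_i\big(1+O(\theta_i^{1/4})\big).$$

The relative errors have sum $O(\theta^{1/4})$. For small $\theta_0$, induction gives

$$\theta_j^2/4\le R_j\le2\theta_j^2,\qquad|\zeta_j|\ge2^{-j-1},\qquad\text{where }\zeta_j=y_0y_1\cdots y_{j-1}.$$

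Now apply (2.5) to the whole interval $[t_0,t_j]$. The coefficients in (2.4) do not depend on the initial characteristic $(R,B)$, and $\zeta_j=-q/(R+q_0)$. Hence

$$B_j/\zeta_j=B+l_0-l_1(R+q_0)/q.$$

The right side is $B$ minus an affine function of $R$. By Lemma 3.1(ii), there is a $\kappa_0>0$, independent of $j$, such that $|B_j/\zeta_j|\ge\kappa_0$ for at least one of the initial arrangements. For that arrangement, $B_j^2/R_j\ge\kappa_0^2/(8\theta^2)$. ∎

## 4. Linear Splines with Decreasing Weights

Fix points $b_0<b_1<\dots<b_{K+1}$ in $(0,1)$ and a number $0<\gamma<\frac14$. Put $d\lambda=a^2d\nu/12$. On $\Gamma_k=[b_{k-1},b_k]$ we use the affine coordinate $s\in[0,1]$, and call $\{\gamma\le s\le1-\gamma\}$ the *middle part*.

For a positive step function $\omega$, let $g_\omega$ minimize

$$g(b_0)^2-2g(b_0)+\int_{b_0}^{b_{K+1}}g^2\omega\,d\lambda\tag{4.1}$$

over the continuous functions which are affine on each $\Gamma_k$ and vanish at $b_{K+1}$.

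For each $\omega$ we have $\int g_\omega^2\omega\,d\lambda\le1$. The next lemma shows that, as $\omega$ decreases, a fixed fraction of this amount can nevertheless appear in every one of the $K$ intervals.

**LEMMA 4.1.** *There are positive step functions $\omega_1\ge\dots\ge\omega_N$ and intervals $I_1,\dots,I_N$ such that*

(i) *each $(\omega_n/\omega_{n+1})^{1/2}$ takes only integer values;*

(ii) *the $I_n$ partition the middle parts of $\Gamma_1,\dots,\Gamma_K$, and one of them is the whole middle part of $\Gamma_1$;*

(iii) *if $I_n\subset\Gamma_k$, then $\omega_ng_{\omega_n}^2\ge c/|\Gamma_k|$ on $I_n$, where $c>0$ depends only on $L$ and $\gamma$.*

*Proof.* We use a large parameter $\Lambda$. All asymptotic statements refer to $\Lambda\to\infty$, with the points $b_k$ fixed.

*The intervals.* For $1\le k\le K$, divide the middle part of $\Gamma_k$ into $2^{k-1}$ equal intervals $I_\sigma$, indexed by the binary words $\sigma$ of length $k-1$. Put

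$$d_k=\Lambda^{-3^{K-k}},\qquad J_k=\{1-d_k\le s\le1-d_k+d_k^2\}\subset\Gamma_k.$$

For a given $\sigma$, let $\mu_0,\mu,\mu_1$ be the $\lambda$-means over $I_\sigma$ of $(1-s)^2$, $s(1-s)$, $s^2$. They lie in $[\gamma^2,1]$, and $\mu_0\mu_1-\mu^2$ is the variance of $s$. Hence $\rho=\mu^2/(\mu_0\mu_1)$ satisfies

$$1\ge\rho\ge\rho_k:=\max(\gamma^4,\,1-4^{1-k}\gamma^{-4}).$$

Starting with $R_\emptyset=B_\emptyset=1$, define

$$\begin{aligned}R_{\sigma1}&=2R_\sigma/d_k^2,& B_{\sigma1}&=-B_\sigma/d_k,\\ R_{\sigma0}&=\frac{\mu_1}{\mu_0}\Big(1-\frac\rho2\Big)R_\sigma,& B_{\sigma0}&=-\frac\mu{2\mu_0}B_\sigma.\end{aligned}\tag{4.2}$$

Appending the digit 1 multiplies $B^2/R$ by $\frac12$. Appending 0 multiplies it by $\rho/(4-2\rho)\ge\rho^2/2$. Since $c_0=\prod_{k\ge1}\rho_k^2$ is positive and depends only on $\gamma$, every word of length $k-1$ satisfies

$$B_\sigma^2/R_\sigma\ge c_02^{1-k}.\tag{4.3}$$

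*The weights.* The number $R_\sigma$ is a constant multiple of $\Lambda^{e(\sigma)}$, where

$$e(\sigma)=2\sum_i\sigma_i3^{K-i}.$$

For $\sigma$ of length $k-1$, put $W_\sigma=R_\sigma/\mu_0$ and $w_\sigma=R_\sigma/d_k^3$. Distinct words of this length have exponents differing by at least $2\cdot3^{K-k+1}$. Consequently, for words of equal length,

$$W_{\sigma'}+w_{\sigma'}=o(R_\sigma)\qquad\text{if }e(\sigma')<e(\sigma).\tag{4.4}$$

For a real number $\tau$, define $\omega^\tau$ as follows.

- On $I_\sigma$ it equals $W_\sigma/\lambda(I_\sigma)$ if $e(\sigma)<\tau$.
- On $J_k$ it equals $w_\sigma/\lambda(J_k)$, where $\sigma$ has the largest exponent among the words of length $k-1$ with $e(\sigma1)\le\tau$, if there is such a word.
- In all other cases it equals $\Lambda^{-1}$.

For large $\Lambda$ this weight is nondecreasing in $\tau$. On each $I_\sigma$ or $J_k$, the ratios of its successive distinct values tend to infinity. We may therefore alter these values by factors $1+o(1)$ so that all the ratios are perfect squares.

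Arrange the numbers $\tau=e(\sigma1)$, for all words $\sigma$ of length less than $K$, in decreasing order. Let $\omega_n$ and $I_n$ be the corresponding $\omega^\tau$ and $I_\sigma$. This gives (i) and (ii).

*The characteristics.* Fix $\sigma$ of length $k-1$, and let $\tau=e(\sigma1)$. Define characteristics for (4.1) as in Section 2, so that the characteristic at $b_0$ is $(1,1)$. We claim that for $i\le k$ the characteristic at $b_i$ is asymptotic to the pair (4.2) indexed by the first $i$ digits of $\sigma1$.

Assume this at $b_{i-1}$, and let $\pi$ consist of the first $i-1$ digits. Formula (2.5) applies with $l_0=l_1=0$. The coefficients $q_0,q,q_1$ are the integrals over $\Gamma_i$ of $(1-s)^2$, $s(1-s)$, $s^2$ against $d\chi=\omega^\tau d\lambda$.

We have $e(\pi)<\tau<e(\pi)+3^{K-i+1}$. Also, $e(\pi1)\le\tau$ exactly when the next digit is 1. By (4.4), the measure $\chi$ on $\Gamma_i$ therefore consists of a mass asymptotic to $W_\pi$ on $I_\pi$, a mass asymptotic to $w_\pi$ on $J_i$ if the next digit is 1, and a remainder of mass $o(R_\pi)$.

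If the next digit is 0, then

$$q_0\sim R_\pi,\qquad q\sim W_\pi\mu,\qquad q_1\sim W_\pi\mu_1,$$

and (2.5) gives the second line of (4.2).

If the next digit is 1, write $w=w_\pi$ and $d=d_i$, so that $R_\pi=wd^3$. Then

$$q_0\sim wd^2,\qquad q\sim wd,\qquad q_1\sim w.\tag{4.5}$$

Moreover,

$$q_0q_1-q^2=\tfrac12\iint(s-s')^2\,d\chi\,d\chi'\sim wW_\pi\mu_0=wR_\pi.$$

The main term comes from pairs with one point in $J_i$ and one in $I_\pi$. Pairs within $J_i$ contribute $O(w^2d^4)=o(wR_\pi)$, and all remaining pairs contribute $o(wR_\pi)$. Thus

$$R'=\frac{Rq_1+q_0q_1-q^2}{R+q_0}\sim\frac{2R_\pi}{d^2},\qquad B'\sim-\frac{B_\pi}d.$$

This proves the claim.

*The minimizer.* Given $g(b_k)=z$, the least contribution from the right of $b_k$ is $R''z^2$, where $0\le R''\le\chi(\Gamma_{k+1})$. This follows by taking $g=0$ beyond $b_{k+1}$. By (4.4), or directly if $k=K$, we have $\chi(\Gamma_{k+1})=o(R_{\sigma1})$.

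The minimizer therefore satisfies

$$g(b_k)\sim\frac{B_{\sigma1}}{R_{\sigma1}}=-\frac{d_kB_\sigma}{2R_\sigma}.$$

The last formula of (2.5), together with (4.5), gives $g(b_{k-1})\sim B_\sigma/(2R_\sigma)$. On $I_\sigma$ we have $1-s\ge\gamma$, and $W_\sigma\ge R_\sigma$. For large $\Lambda$ it follows that

$$\omega^\tau g^2\ge\frac{\gamma^2B_\sigma^2}{8R_\sigma\lambda(I_\sigma)}\qquad\text{on }I_\sigma.$$

Since $\lambda(I_\sigma)\le C2^{1-k}|\Gamma_k|$, with $C$ depending only on $L$, assertion (iii) follows from (4.3). ∎

The idea of using a binary tree with widely separated weights, so that every generation makes a comparable contribution, appears in the counterexample of Nazarov, Petermichl, Škreb and Treil [7] for a matrix-weighted maximal operator. That example suggested the construction above, although none of its results is used.

## 5. The Divergence Theorem

We now produce the weights of Section 4 by varying the spacing of the breaks.

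**LEMMA 5.1.** *Let $\mathscr D$ be a finite set of knots and breaks with no node at $\xi$. Let $A>0$, $0<\varepsilon<\frac12$, and $p>2$. There are finite sets $\mathscr D\subset\mathscr D_1\subset\dots\subset\mathscr D_N$, with at least three knots in $\mathscr D_1$, whose projections $P_n$ satisfy*

(i) *$\max_n|P_nf-f|>A$ on $(\xi,1)$, except on a set of measure less than $\varepsilon$;*

(ii) *$\max_n\|P_nf\|_p>A$.*

*Proof.* Put $\gamma=\varepsilon/8$. Apply Lemma 3.2 with $\eta<\gamma$, obtaining $\kappa$, $b_0$, and the characteristics $(R_j,B_j)$.

Let $\delta>0$. Add knots so that those to the right of $b_0$ are $b_1<\dots<b_{K+1}$, where $b_K>1-\gamma$, the point $b_{K+1}$ is the last node, and every $|\Gamma_k|$ is at most $\delta$. Apply Lemma 4.1 to these points.

Divide $[b_0,b_{K+1}]$ into finitely many intervals which have no interior nodes and on which all the $\omega_n$ are constant. We require that each $I_n$ be a union of these intervals. At stage 1, divide each such interval $I$ into $\lceil|I|(R_j\omega_1)^{-1/2}\rceil$ equal cells. To pass from stage $n$ to stage $n+1$, divide each cell into $(\omega_n/\omega_{n+1})^{1/2}$ equal parts. To the left of $b_0$, use the $j$-th arrangement of Lemma 3.2 at every stage.

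Fix $n$ and let $j\to\infty$. The cells in $[b_0,b_{K+1}]$ have lengths $h\sim(R_j\omega_n)^{1/2}$. On such a cell, with midpoint $x_0$,

$$Tg(x)=a(x_0)g(x_0)(x-x_0)+o(h),\tag{5.1}$$

uniformly over the cells and over bounded sets of $g$. With norms restricted to $[b_0,b_{K+1}]$, we have $\|f-Ef\|\to0$, and so

$$R_j^{-1}\|Tg\|^2\to\int g^2\omega_n\,d\lambda,\qquad|\langle f,Tg\rangle|\le\|f-Ef\|\,\|Tg\|=o(R_j^{1/2}).$$

In (2.2), minimize over the values of $g$ to the left of $t_j$, substitute $g=(B_j/R_j)\tilde g$, and divide by $B_j^2/R_j$. Up to a constant the result is

$$\tilde g(t_j)^2-2\tilde g(t_j)+R_j^{-1}\|T\tilde g\|^2-2B_j^{-1}\langle f,T\tilde g\rangle.$$

Here $\tilde g$ is affine on $[t_j,b_1]$ and $t_j\to b_0$. By (3.2), the coefficients of this quadratic functional converge to those of (4.1) with $\omega=\omega_n$. The limit is strictly convex on a finite-dimensional space. Hence its minimizer $g_{\omega_n}$ is the limit of $(R_j/B_j)g^*$.

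Let $I_n\subset\Gamma_k$. By (3.2), (5.1), and Lemma 4.1(iii), for large $j$ we have

$$|Tg^*(x)|\ge2c_1(\kappa/|\Gamma_k|)^{1/2}\tag{5.2}$$

at all points of $I_n$ with $|x-x_0|\ge\gamma h$. The constant $c_1>0$ depends only on $L$ and $\gamma$.

The points of $(\xi,1)$ covered by (5.2) at none of the stages have measure at most $6\gamma$. Indeed, the two end intervals, the complements of the middle parts, and the centers of the cells each account for at most $2\gamma$. In $\Gamma_1$, a single stage covers a fraction $(1-2\gamma)^2>\frac34$.

Take $j$ large, and then add sufficiently many breaks in $F$, using the same ones at all $N$ stages. This gives nested sets $\mathscr D_n$. By Lemma 2.2, each $P_nf-f$ can be made as close as we please to the corresponding $Tg^*$, in mean square on $[b_0,b_{K+1}]$. We may thus ensure that

$$\max_n|P_nf-f|\ge c_1(\kappa/\delta)^{1/2}$$

on $(\xi,1)$ outside a set of measure at most $7\gamma$. We may also ensure, for one $n$, that $|P_nf-f|\ge c_1(\kappa/|\Gamma_1|)^{1/2}$ on half of $\Gamma_1$.

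Neither $c_1$ nor $\kappa$ depends on $\delta$, so (i) holds for small $\delta$. Since $\int_{\Gamma_1}f^2d\nu\to0$ as $\delta\to0$, the integral $\int_{\Gamma_1}(P_nf)^2d\nu$ stays bounded away from zero. Hölder's inequality gives $\|P_nf\|_p\ge c_2\delta^{1/p-1/2}$, with $c_2>0$ independent of $\delta$. This proves (ii). ∎

Let $\mathscr S$ be the space of sequences of distinct pairs $(t_i,j_i)\in(0,1)\times\{m-3,m-1\}$, with the product topology. It is a $G_\delta$ subset of a completely metrizable space, and hence a Baire space.

**THEOREM 5.1.** *Let $L$ be an operator of the form (1.1) with $m\ge3$, and let $u\in\mathscr H$ with $Lu\ne0$. For a sequence in $\mathscr S$, let $\hat u_n$ minimize $\int(L\hat u_n)^2$ subject to*

$$M_{j_i}\hat u_n(t_i)=M_{j_i}u(t_i)\quad(1\le i\le n),\qquad M_j\hat u_n(\tfrac12)=M_ju(\tfrac12)\quad(0\le j\le m-4).$$

*For every sequence in a dense $G_\delta$ subset of $\mathscr S$, the spline $\hat u_n$ is unique for large $n$, and*

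(i) *$\|L\hat u_n-Lu\|_2\to0$, and $D^j\hat u_n\to D^ju$ uniformly for $j<m$;*

(ii) *$\limsup_n|L\hat u_n(t)|=\infty$ for almost every $t\in[0,1]$;*

(iii) *$\limsup_n\|L\hat u_n\|_p=\infty$ for every $p>2$.*

*Proof.* The sequences in which both the knots and the breaks are dense in $(0,1)$ form a dense $G_\delta$. For such a sequence the data are eventually poised. The spaces $V$ contain the step functions supported between breaks, so $P_nf\to f$ in norm. On the functions annihilated by a fixed poised set, $\|Lw\|_2$ is equivalent to the Sobolev norm of order $m$. This gives (i).

For an integer $r\ge3$, let $O_r$ be the set of sequences for which finitely many of the projections satisfy both conclusions of Lemma 5.1, with $A=r$, $\varepsilon=1/r$, and $p=2+1/r$. The measure of the set in the first conclusion and the norm in the second are lower semicontinuous under mean square convergence. Hence $O_r$ is open, by Lemma 2.1.

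Every nonempty open subset of $\mathscr S$ contains all continuations of some initial segment with no node at $\xi$. By Lemma 5.1, one of these continuations belongs to $O_r$. Thus $O_r$ is dense.

Each $P_nf$ is a bounded function. On $\bigcap_rO_r$ we therefore have (iii), and also (ii) on $(\xi,1)$. If $\xi>0$, we apply the same argument after the reflection $x\mapsto1-x$, which preserves the form of $V$ and $\mathscr P$. This gives a dense $G_\delta$ on which (ii) holds on $(0,\xi)$. The intersection of these sets has the required properties. ∎

If $Lu=0$, then $\hat u=u$ for every poised set. Thus, for $m\ge3$, the null space of $L$ is exactly the class of functions for which $L\hat u_n$ converges almost everywhere along all increasing sequences of poised data.

**EXAMPLE 5.1.** Let $L=D^3$ and $u(t)=t^3$. The data are values and second derivatives, and $\hat u_n$ is a natural quintic spline in the sense of [10]. For a typical sequence, $\hat u_n'''$ tends to 6 in mean square and is unbounded at almost every point.

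**EXAMPLE 5.2.** A countable intersection of dense $G_\delta$ sets is again one. For $L=D^m$ with $m\ge3$, a single sequence of data therefore produces divergence for all the powers $t^k$, $k\ge m$, and for $e^t$ as well.

The nodes in the construction are very irregularly spaced. The theorem makes no assertion about equally spaced nodes or independent random nodes.

## 6. Cubic Splines

For $m=1$, the function $L\hat u$ is the mean of $Lu$ between consecutive nodes. It converges almost everywhere when the nodes become dense, by Lebesgue's theorem.

We now let $L=D^2$. In this section a knot is a datum $u(t)$ and a break is a datum $u'(t)$. Let $\mathrm{Lip}_0\,\alpha$ be the Banach space of functions which vanish at 0 and 1 and have finite Hölder constant $|f|_\alpha$.

**THEOREM 6.1.** *Suppose there are at least two knots, and let $\Delta$ be the greatest length of the intervals into which they divide $[0,1]$. If $u''\in\mathrm{Lip}_0\,\frac13$, then for any finite set of breaks*

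$$\|\hat u''-u''\|_\infty\le C\Delta^{1/3}|u''|_{1/3},\tag{6.1}$$

*where $C$ is an absolute constant. For each $0<\alpha<\frac13$ there exist $u$ with $u''\in\mathrm{Lip}_0\,\alpha$ and increasing sets of data with $\Delta\to0$ for which $\|\hat u_n''\|_\infty$ is unbounded.*

*Proof.* Put $f=u''$. The argument of Lemma 2.1 shows that $\hat u''=Pf$, where $P$ projects onto the piecewise linear functions which vanish outside the hull of the nodes, jump only at breaks, and change slope only at knots. Let $Q$ project onto the larger space in which jumps are also allowed at knots.

The operator $Q$ acts separately on the intervals determined by the knots. Let $[b,b']$ lie between consecutive knots, and let the breaks divide it into cells of lengths $h_1,\dots,h_l$. Put $S=\sum h_i^3$, and on each cell let $\psi(t)$ be $t$ minus the midpoint. Then

$$Qf=Ef+12S^{-1}\langle f,\psi\rangle\psi\qquad\text{on }[b,b'].\tag{6.2}$$

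Assume $|f|_{1/3}=1$. We have $|\psi|\le S^{1/3}$, and Hölder's inequality gives

$$|\langle f,\psi\rangle|\le\sum h_i^{7/3}\le S^{2/3}\Delta^{1/3}.$$

On the two outer intervals $Qf$ is the mean of $f$ over each cell, except that it is zero on the cells touching 0 and 1. Consequently $\|f-Qf\|_\infty=O(\Delta^{1/3})$, and every jump of $Qf$ is $O(\Delta^{1/3})$.

In the range of $Q$, evaluation at $b+$ has the representer

$$k=h_1^{-1}\mathbf 1_{[b,b+h_1]}-6h_1S^{-1}\psi.$$

Thus $k(b+)=1/h_1+3h_1^2/S$ and $\|k\|_\infty\le4k(b+)$. The ratio $|k(b'-)|/k(b+)$ equals $\frac12$ if $l=1$. Otherwise it is at most

$$\frac{3h_1^2h_l}{4h_1^3+h_l^3}\le4^{-1/3}<\frac23.$$

Symmetric statements hold at $b'$. On an outer interval, the representer of evaluation at the knot is a normalized indicator or zero.

Let $k_i$ represent the jump at the $i$-th knot which is not a break, and let $G$ be the Gram matrix of the $k_i$. The preceding estimates show that $G$ is tridiagonal, with

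$$\sum_{j\ne i}|G_{ij}|\le\tfrac23G_{ii},\qquad\|k_i\|_\infty\le4G_{ii}.$$

The Neumann series and the symmetry of $G$ give

$$|(G^{-1})_{ij}|\le3(\tfrac23)^{|i-j|}/G_{ii}.$$

Since $Qf-Pf=\sum_{i,j}(G^{-1})_{ij}\langle Qf,k_j\rangle k_i$, and at most two of the $k_i$ are nonzero on any cell, (6.1) follows.

For the second assertion, take any interval $[b,b']\subset(0,1)$ free of nodes, and put both a knot and a break at each end. Then $P=Q$ there. Add breaks to form one cell of length $(b'-b)N^{-2/3}$ and $N$ equal cells, whose common length $h$ is of order $N^{-1}$.

Let $f=h^\alpha\sin(2\pi\psi/h)$ on the $N$ small cells, and $f=0$ elsewhere. Then $|f|_\alpha=O(1)$, while $S$ and $\langle f,\psi\rangle$ have exact orders $N^{-2}$ and $N^{-1-\alpha}$. By (6.2), the maximum of $|Pf|$ on the large cell has order $N^{1/3-\alpha}$.

Any finite set of data can therefore be enlarged so that $P:\mathrm{Lip}_0\,\alpha\to\mathscr L_\infty$ has arbitrarily large norm. We alternate such enlargements with the addition of knots from a dense sequence, and apply the uniform boundedness principle. ∎

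Theorem 6.1 shows that the hypothesis $m\ge3$ cannot be removed from Theorem 5.1. We have not determined whether, for $L=D^2$, almost everywhere convergence holds for all $u\in\mathscr H$.
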